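# Proof Notes on Prophet Inequalities for k-Systems: Three Orders, Three Ratios

Claude

*Autonomous unpublished manuscript*

Throughout, $f$ is a non-negative submodular function on $\mathcal N$ with $f(\emptyset)=0$, monotone only where stated. The constraint $(\mathcal N,\mathcal I)$ is a $k$-system for a real $k\ge1$: it is down-closed, and any two bases of a set differ in size by a factor of at most $k$. All singletons are independent, and independent sets have at most $\rho$ elements.

In the source notes [1] (see also [2]), Algorithm 2 chooses which element to examine next, and its ratio depends only on $k$. Algorithm 6 of [1] takes elements as they come, and its ratio grows with $\log\rho$. We determine how much the order matters when the distribution of the input is known.

**Definition.** Each $u\in\mathcal N$ is *active* independently with probability $x_u$, and $R$ is the set of active elements. An algorithm knows $f$, $\mathcal I$ and $x$. It examines elements one at a time, learns whether the current one is active, and accepts or discards it irrevocably. The accepted set $S$ must be an independent subset of $R$. The order is *chosen* by the algorithm, uniformly *random*, or *fixed* in advance by an adversary and announced. Let

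$$\mathrm{PRO}=\mathbb E\Big[\max_{A\subseteq R,\,A\in\mathcal I}f(A)\Big],\qquad \mathrm{OPT}=\max\ \mathbb E[f(O)],$$

where the second maximum is over random sets $O\in\mathcal I$ with $\Pr[u\in O]\le x_u$ for all $u$. The prophet's value $\mathrm{PRO}$ is at most $\mathrm{OPT}$. An algorithm has *ratio* $\beta$ if $\mathbb E[f(S)]\ge\mathrm{OPT}/\beta$.

**Theorem.** Fix any real $k>1$.

1. In chosen order, the ratio $k/(1-e^{-k})$ is attainable for linear $f$, the ratio $1+k/(1-e^{-k})$ for monotone $f$, and $k+\ln k+O(1)$ for general $f$. For integer $k$ the first bound is exactly optimal against $\mathrm{OPT}$, even for algorithms that see all of $R$.
2. In random order, the best ratio is $\Theta(\log\rho/\log\log\rho)$.
3. In fixed order, the best ratio is $\Theta(\log\rho)$.

In parts 2 and 3 the constants depend on $k$, and the upper bounds hold for every $f$. The lower bounds hold for linear $f$, against the weaker benchmark $\mathrm{PRO}$, with $|\mathcal N|\le\rho^2$, and for computationally unbounded algorithms.

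**Earlier work.** For linear objectives, matroids and intersections of $k$ matroids have rank-independent ratios in all three orders [3, 4, 5, 6]; see [7] for matchoids and [8] for the matroid secretary problem. Matroids are exactly the $1$-systems. The theorem shows that the fixed-order, random-order and secretary guarantees all fail on $(1+\varepsilon)$-systems.

General down-closed constraints are studied in [9, 10]. In the hard instance of [9], the parameter $k$ itself grows with the instance. We know of no earlier unbounded lower bound for these problems with bounded $k$.

For linear objectives on $k$-systems, Yan [11] obtained the ratio $k+1$ in chosen order, and placed the correlation gap between $k/\log k$ and $k+1$ for large $k$. Part 1 gives its exact value for integer $k$. The constant $(1-e^{-k})/k$ already appears for hypergraph matchings [12], and we claim it as new only for general $k$-systems.

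**Two facts.** For $A\in\mathcal I$ let $\mathrm{sp}(A)=A\cup\{u:A+u\notin\mathcal I\}$. This set grows with $A$, and $A$ is a base of it. Hence

$$|T\cap \mathrm{sp}(A)|\le k|A|\qquad\text{for all }A,T\in\mathcal I.\tag{1}$$

Below, $O$ attains $\mathrm{OPT}$ and is drawn independently of everything else. Lemma 2.2 of [13] states that $\mathbb E[F(A)]\ge(1-p)F(\emptyset)$ if $F$ is non-negative submodular and the random set $A$ contains each element with probability at most $p$. For such an $A$ independent of $O$, this gives

$$\mathbb E[f(A\cup O)]\ge(1-p)\,\mathrm{OPT}.\tag{2}$$

## 1 Chosen Order + Random Discounts + k-System

**Algorithm 1: DiscountedOneSolutionKSystem**

Input: probability $p\in(0,1]$, discount $\varphi(\theta)=1-e^{pk(\theta-1)}$

Output: an independent set $S\subseteq R$

```
1  S ← ∅; draw an independent uniform θ_u ∈ [0,1] for every u
2  while some unexamined u has S + u ∈ I and φ(θ_u) f(u|S) > 0 do
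3      take such a u of largest score φ(θ_u) f(u|S)   // fixed tie-breaking
4      examine u; if it is active, add it to S with probability p
5  return S
```

This is Algorithm 2 of [1] with discounted scores. The form of the discount comes from online vertex-weighted matching [14], and the splitting of each gain into two shares comes from [15].

**Definition.** Let $\Gamma=\varphi(0)=1-e^{-pk}$. Let $u_1,\dots,u_m$ be the accepted elements in order, let $S_i=\{u_1,\dots,u_i\}$, and let $\sigma_i$ be the score of $u_i$ when it is accepted. For $u\in\mathcal N$ define:

- $\alpha_u=\sigma_i$ for the least $i$ with $u\in\mathrm{sp}(S_i)$, and $\alpha_u=0$ if there is no such $i$.
- $z_u=(1-\varphi(\theta_u))f(u|\mathrm{Pre}(u))$ if $u$ is examined, where $\mathrm{Pre}(u)$ is the set accepted before that moment. Otherwise $z_u=0$. In both cases $z_u\ge0$.
- $w_u=\max\{f(u|S^{-u}),0\}$, where $S^{-u}$ is the output when $u$ is deleted and all other random choices are kept.

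**Lemma 1.1.** $\sum_{o\in O}\alpha_o\le k\sum_i\sigma_i$.

*Proof.* The element $u_{i+1}$ was a candidate when $u_i$ was taken, and scores only decrease. So $\sigma_1\ge\dots\ge\sigma_m>\sigma_{m+1}:=0$. By (1),

$$\sum_{o\in O}\alpha_o=\sum_{i}(\sigma_i-\sigma_{i+1})\,|O\cap\mathrm{sp}(S_i)|\le k\sum_i i(\sigma_i-\sigma_{i+1})=k\sum_i\sigma_i.\qquad\square$$

**Lemma 1.2.** For every $u$, we have $\mathbb E[\alpha_u+pk\,z_u]\ge\Gamma\,\mathbb E[w_u]$.

*Proof.* Condition on all randomness belonging to the other elements. This fixes $w_u$ and the run without $u$, whose quantities we mark with primes. In particular, $\alpha'_u=\sigma'_i$ for the least $i$ with $u\in\mathrm{sp}(S'_i)$, or $0$ if there is none. The two runs accept the same elements for as long as $u$ has not been accepted.

First we show that $\alpha_u\ge\alpha'_u$ always. If $u$ is not accepted, the two are equal. Suppose that $u$ is accepted on top of $S'_j$, so that $\alpha_u$ is its own score. If $\alpha'_u=\sigma'_i>0$, then $i>j$, because $S'_j+u\in\mathcal I$. Since $u$ was preferred to the candidate $u'_{j+1}$, we get $\alpha_u\ge\sigma'_{j+1}\ge\sigma'_i$.

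Next we show that $u$ is examined whenever $\varphi(\theta_u)w_u>\alpha'_u$. If it is not, the two runs coincide, and the score of $u$ stays at least $\varphi(\theta_u)w_u$. If $u$ first enters the span at step $i$, it should have been preferred to $u'_i$. If it never enters the span, the loop should not have ended. Both are contradictions. When $u$ is examined we have $\mathrm{Pre}(u)\subseteq S^{-u}$, so $z_u\ge(1-\varphi(\theta_u))w_u$.

If $\alpha'_u\ge\Gamma w_u$, the first claim suffices. Otherwise $\alpha'_u=\varphi(\theta^*)w_u$ for some $\theta^*\in(0,1]$, and the conditional expectation of $\alpha_u+pk\,z_u$ is at least

$$\varphi(\theta^*)w_u+w_u\int_0^{\theta^*}pk\,e^{pk(\theta-1)}\,d\theta=\Gamma w_u.\qquad\square$$

**Proposition 1.** Algorithm 1 has ratio $k/\Gamma$ for linear $f$ and $1+k/\Gamma$ for monotone $f$. For general $f$ and $p<1$, it has ratio $(1+k/\Gamma)/(1-p)$.

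*Proof.* The gain of $u_i$ is $\sigma_i+z_{u_i}$. The value $z_u$ is determined before the activity and coin of $u$ are seen, so

$$\mathbb E[f(S)]=\mathbb E\Big[\sum_i\sigma_i\Big]+p\sum_ux_u\,\mathbb E[z_u].$$

Sum Lemma 1.2 with weights $\Pr[u\in O]\le x_u$ and apply Lemma 1.1:

$$\Gamma\,\mathbb E\Big[\sum_{o\in O}w_o\Big]\le k\,\mathbb E\Big[\sum_i\sigma_i\Big]+pk\sum_ux_u\,\mathbb E[z_u]=k\,\mathbb E[f(S)].$$

For linear $f$, the left side is $\Gamma\cdot\mathrm{OPT}$. In general $S=S^{-o}$ whenever $o\notin S$, so $f(S\cup O)-f(S)\le\sum_{o\in O}w_o$. Therefore

$$\mathbb E[f(S\cup O)]\le(1+k/\Gamma)\,\mathbb E[f(S)].$$

Monotonicity or (2) finishes the proof. $\square$

For linear or monotone $f$, take $p=1$. For general $f$, take $p=1/2$ if $k<2$. If $k\ge2$, take $p=(\ln k)/k$, which gives

$$\frac{1+k^2/(k-1)}{1-(\ln k)/k}=k+\ln k+O(1).$$

The case $x\equiv1$ is the offline problem of [1], where the ratio obtained is $k+2\sqrt k+1$.

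**Proposition 2.** For integer $k$ and linear $f$, the quotient $\mathrm{OPT}/\mathrm{PRO}$ can be arbitrarily close to $k/(1-e^{-k})$.

*Proof.* Take $M$ disjoint blocks of size $k$, and call a set independent if it lies in one block. This is a $k$-system. With $f(A)=|A|$ and $x\equiv1/M$, a uniformly random block shows that $\mathrm{OPT}=k$. An independent subset of $R$ has size at most $\mathbb I[R\ne\emptyset]$ plus the number of active pairs sharing a block. Hence

$$\mathrm{PRO}\le1-(1-1/M)^{kM}+k^2/M\longrightarrow1-e^{-k}.\qquad\square$$

This proves part 1 of the theorem.

## 2 Given Order + Thresholds + k-System

**Algorithm 2: ThresholdOneSolutionKSystem**

Input: $q\ge2$, $\ell=1+\lceil\log_q(4\rho)\rceil$, thresholds $\tau_j=\mathrm{OPT}/q^{j-1}$ for $j\in[\ell]$

Output: an independent set $S\subseteq R$

```
1  fixed order:  draw one uniform index in [ℓ] and use it as j(u) for all u
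2  random order: draw |N| uniform times in (0,1], sort them, and hand them
                 to the elements as they arrive; set j(u) = ⌈ℓ · time(u)⌉
3  S ← ∅
4  foreach arriving u do
5      if u is active, S + u ∈ I and f(u|S) ≥ τ_j(u) then
6          add u to S with probability 1/2
7  return S
```

The number $\mathrm{OPT}$, which we may assume positive, is determined by the known data. We make no claim about the cost of computing it. In random order, the elements' times are independent and uniform. The fixed-order analysis adapts Section 6 of [1] and is included for completeness.

**Definition.** Let $A_1,\dots,A_\ell$ be random members of $\mathcal I$, jointly independent of $O$, and let $A$ be their union. Call $j$ a *witness* for $u$ if $u\notin\mathrm{sp}(A_j)$ and $f(u|A)\ge\tau_j$. Let $\gamma_u=f(u|A)$ if $u$ has a witness, and $\gamma_u=0$ otherwise.

**Lemma 2.1.** If $\Pr[u\in A]\le1/2$ for all $u$, then

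$$\frac{\mathrm{OPT}}4\le\mathbb E\Big[f(A)+kq\sum_j\tau_j|A_j|+\sum_ux_u\gamma_u\Big].$$

*Proof.* Replace $O$ by its most valuable subset, which preserves optimality. Fix any ordering of $\mathcal N$. Then $f(o|O_{<o})\ge f(o|O-o)\ge0$ for $o\in O$. Put $\omega_o=f(o|A\cup O_{<o})$. These numbers sum to $f(A\cup O)-f(A)$, and

$$\omega_o\le\min\{f(o|A),\,f(o|O_{<o})\}.$$

The elements with $\omega_o<\tau_\ell$ contribute at most $\rho\tau_\ell\le\mathrm{OPT}/4$. For any other $o$, let $j$ be least with $\omega_o\ge\tau_j$. There are three cases.

1. If $o\notin\mathrm{sp}(A_j)$, then $\omega_o\le\gamma_o$. These elements contribute at most $\sum_ux_u\mathbb E[\gamma_u]$ in expectation.
2. If $o\in\mathrm{sp}(A_j)$ and $j\ge2$, then $\omega_o<q\tau_j$. By (1), each $j$ has at most $k|A_j|$ such elements.
3. If $j=1$ and $o\in\mathrm{sp}(A_1)$, then $A_1\neq\emptyset$. These elements contribute at most $f(O)\,\mathbb I[A_1\ne\emptyset]$, whose expectation is at most $\tau_1\mathbb E|A_1|$.

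Finally, $\mathbb E[f(A\cup O)]\ge\mathrm{OPT}/2$ by (2). $\square$

**Proposition 3.** Algorithm 2 has ratio $4\ell(kq+3)$ in fixed order and $4(1+2kq+2\ell)$ in random order.

*Proof. Fixed order.* Let $A_j$ be the output for index $j$, using the same activities and coins for all $j$. Then $\Pr[u\in A]\le1/2$. Moreover, $f(A)\le\sum_jf(A_j)$ and $\tau_j|A_j|\le f(A_j)$.

Let $\gamma_{u,j}$ be the marginal gain of $u$ on arrival in run $j$ if it passes the independence and threshold tests, and $0$ otherwise. If $j$ is a witness for $u$, then $\gamma_{u,j}\ge\gamma_u$. Also $\mathbb E[f(A_j)]=\frac12\sum_ux_u\mathbb E[\gamma_{u,j}]$. Lemma 2.1 now gives

$$\mathrm{OPT}/4\le(kq+3)\sum_j\mathbb E[f(A_j)]=\ell(kq+3)\,\mathbb E[f(S)].$$

*Random order.* Let $A_j$ be the accepted set at time $j/\ell$, so $A=S$. Since $q\ge2$,

$$\sum_j\tau_j|A_j|\le2\sum_{u\in S}\tau_{j(u)}\le2f(S).$$

Fix $u$ and condition on the times, activities and coins of all other elements. Define $\gamma'_u$ like $\gamma_u$, but from the sets $A'_j$ of the run without $u$. If $u$ is accepted then $\gamma_u=0$, and otherwise $\gamma_u=\gamma'_u$.

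Suppose $\gamma'_u>0$, with witness $j$. With probability $x_u/(2\ell)$, the element $u$ has index $j$, is active and wins its coin toss. It then arrives when the accepted set is a subset of $A'_j$, so it is accepted with gain at least $\gamma'_u$. Hence $\sum_ux_u\mathbb E[\gamma_u]\le2\ell\,\mathbb E[f(S)]$, and Lemma 2.1 gives the claim. $\square$

In fixed order, $q=2$ gives the ratio $O(k\log\rho)$. In random order, $q=\max\{2,\sqrt{\log\rho}\}$ gives

$$O\Big(k\sqrt{\log\rho}+\frac{\log\rho}{\log\log\rho}\Big).$$

These are the upper bounds in parts 2 and 3.

## 3 Given Order + Lower Bounds + (1+ε)-System

The instance is a partition matroid with a sparse family of additional forbidden sets. It has $L$ levels of equal total weight. Heavy elements block very few light ones, so working from heavy to light loses little. However, every moderately dense set of light elements blocks most heavy elements, before the algorithm learns which of them are active.

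### 3.1 The System

**Definition.** Choose an integer $h\ge2$ with $1+2/h\le k$, and an integer $L\ge2$. Put

$$g=2h+4,\qquad G=4^{g+2},\qquad\lambda=G^3,\qquad Q=\lambda^L.$$

Level $i\in[L]$ has its own set $V_i$ of $n_i=\lambda^i$ *slots*. Each slot $v$ contains $Q$ elements $(v,a)$, where $a\in\mathbb Z_Q$.

Let $i<j$ and $t=j-i$. For each $v\in V_i$ and each residue $c$ modulo $\lambda^t$, there is a *list* $\mathcal L(v,j,c)$ of $G^t$ *groups*. A group is a $g$-subset of $V_j$, and groups are counted with multiplicity. The list and its groups have *distance* $t$. The element $(v,a)$ *owns* the groups of $\mathcal L(v,j,a\bmod\lambda^t)$, for every $j>i$. There are exactly $n_i\lambda^t=n_j$ lists of distance $t$ into $V_j$, and each is owned by equally many elements of level $i$.

A set $S$ *occupies* the slots in which it has an element. It is independent if

- it has at most one element in each slot, and
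- no element of $S$ owns a group all of whose slots are occupied by $S$.

This family is down-closed and contains all singletons.

**Lemma 3.1.** The lists can be chosen so that the following hold for every $j$ and every nonempty $B\subseteq V_j$, where $\delta=|B|/n_j$.

1. If $1\le t<j$ and $\delta\ge2^{-t}$, then fewer than $2^{-t}n_j$ lists of distance $t$ into $V_j$ have no group inside $B$.
2. Among the groups in $V_j$ whose distance $t$ satisfies $G^t\le1/\delta$, fewer than $|B|/h$ have at least $g-1$ slots in $B$.

*Proof.* Different $j$ involve different lists, so fix $j$. Choose every group in $V_j$ independently and uniformly.

For property 1, note that $|B|\ge2^{-t}\lambda^{t+1}\ge2g$. A group therefore lies inside $B$ with probability at least $(\delta/2)^g\ge4^{-tg}$. So a list has no such group with probability at most $\exp(-G^t4^{-tg})=\exp(-16^t)$. There are at most $2^{n_j}$ sets $B$ and at most $2^{n_j}$ sets of lists. Property 1 thus fails with probability at most

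$$\sum_{t\ge1}4^{n_j}\exp(-8^tn_j)<\frac1{100}.$$

Property 2 is trivial unless $\delta\le1/G$. Let $s=|B|$ and $b=\lceil s/h\rceil$. The number of groups in question is at most

$$n_j\sum_{t:\,G^t\le1/\delta}G^t\le\frac{2n_j}{\delta}\le\frac{2hb}{\delta^2}.$$

Each has at least $g-1$ slots in $B$ with probability at most $g\delta^{g-1}$, and a failure requires $b$ such groups. Using $\binom yz\le(ey/z)^z$ and $s\le hb$, some $B$ of size $s$ fails with probability at most

$$\Big(\frac e\delta\Big)^{s}\Big(\frac{2eh}{\delta^2}\,g\delta^{g-1}\Big)^{b}\le\big(2gh\,(e\delta)^{h+1}\big)^b\le\Big(\frac{2egh}{G}\Big)^b\le(8h)^{-b}.$$

Each $b$ arises from at most $h$ values of $s$. So property 2 fails with probability at most $h\sum_{b\ge1}(8h)^{-b}\le1/7$. Both properties hold with positive probability. $\square$

Fix such lists from now on.

**Lemma 3.2.** For every $S\in\mathcal I$, the set $\mathrm{sp}(S)$ meets at most $(1+2/h)|S|$ slots. In particular, $(\mathcal N,\mathcal I)$ is a $k$-system.

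*Proof.* Let $v$ be an unoccupied slot containing an element $u$ with $S+u\notin\mathcal I$. Then at least one of the following holds:

- (a) $u$ owns a group that is fully occupied by $S$;
- (b) an element of $S$ owns a group whose only unoccupied slot is $v$.

Charge $v$ to one such group. The group determines $v$, so it receives at most one charge.

Fix $j$. Let $B$ be the set of occupied slots of $V_j$, and let $\delta=|B|/n_j$. Every charged group in $V_j$ has at least $g-1$ slots in $B$, so we may assume $B\neq\emptyset$. Let $t_0\ge1$ be least with $G^{t_0}>1/\delta$. By property 2, groups of distance below $t_0$ receive fewer than $|B|/h$ charges.

Now consider a distance $t\ge t_0$. There are at most $n_{j-t}$ charges of type (a), since each comes from a slot of $V_{j-t}$. There are at most $n_{j-t}G^t$ charges of type (b), since $S$ has at most $n_{j-t}$ elements in that level. As $n_{j-t}=n_jG^{-3t}$, these distances receive in total at most

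$$2n_j\sum_{t\ge t_0}G^{-2t}\le4n_jG^{-2t_0}\le\frac{4n_j\delta}{G}\le\frac{|B|}h$$

charges. Summing over $j$ gives at most $2|S|/h$ charged slots, in addition to the $|S|$ occupied ones.

If $S$ is a base of $X$, then $X\subseteq\mathrm{sp}(S)$. An independent subset of $X$ uses each slot at most once, so its size is at most $(1+2/h)|S|$. $\square$

### 3.2 The Prophet and the Algorithm

**Definition.** Let $f$ be linear, with weight $\lambda^{-i}$ on each element of level $i$. Each level then has total weight $Q$. Let $x\equiv1/Q$.

For $S\in\mathcal I$, let $\delta_j$ be the occupied fraction of $V_j$. This is also the weight of $S$ in level $j$. Level $i$ is *dead* if $\delta_j\ge2^{-(j-i)}$ for some $j>i$. The dead levels form a prefix $\{1,\dots,D\}$, where $0\le D<L$.

**Lemma 3.3.** $\mathrm{PRO}\ge L/4$.

*Proof.* Scan $R$ from level $1$ to level $L$, adding each element that keeps the set independent. After level $i$, the span of the current set contains all active elements of levels $1,\dots,i$. By Lemma 3.2, the size of the current set is at least half the number of slots in these levels that have an active element.

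Give a slot the weight of one of its elements. Weights decrease with the level, so summation by parts shows that the final set has at least half the total weight of the slots with an active element. Each slot has one with probability at least $1-1/e$. Thus $\mathrm{PRO}\ge(1-1/e)L/2\ge L/4$. $\square$

**Lemma 3.4.** Every $S\in\mathcal I$ satisfies the following.

1. $\delta_j\le2^{-(j-D-1)}$ for all $j>D$.
2. The elements of dead levels that lie outside $\mathrm{sp}(S)$ have total weight at most $Q$.

*Proof.* The first claim is trivial for $j=D+1$. For larger $j$ it holds because level $D+1$ is not dead.

For the second, assume $D\ge1$ and take $j>D$ with $\delta_j\ge2^{-(j-D)}$. Let $i\le D$. By property 1 of Lemma 3.1, all but a $2^{-(j-i)}$ fraction of the elements of level $i$ own a fully occupied group, and so lie in $\mathrm{sp}(S)$. These fractions sum to at most $1$ over $i\le D$. $\square$

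**Proposition 4.** If the levels arrive in the order $L,L-1,\dots,1$, every algorithm has $\mathbb E[f(S)]\le3$.

*Proof.* Stop at the first boundary between levels at which all remaining levels $1,\dots,i$ are dead. We allow $i=0$.

Level $i+1$ was not dead at the previous boundary. Its status depends only on the levels $j>i+1$, which have not changed since. Hence $D=i$. By the first part of Lemma 3.4, the weight accepted so far is at most $2$.

Every later acceptance lies in a dead level and outside the current span. These elements have total weight at most $Q$. Each is active with probability $1/Q$, independently of the past, so they add at most $1$ in expectation. $\square$

**Proposition 5.** In random order, every algorithm has $\mathbb E[f(S)]\le6+2\log_2L$.

*Proof.* Let $n=|\mathcal N|$ and $t=\lceil\log_2L\rceil$. Index each step by the number $\nu$ of unexamined elements just before it. Given the past, the next element is uniform among these and is active with probability $1/Q$.

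Unconditionally, one step brings active weight $L/n$ in expectation. So the steps with $\nu\le n/L$ contribute at most $1$. For the other steps, compare the level $j$ of the accepted element with the value of $D$ just before the step.

*Case $j\le D$.* By Lemma 3.4, a step contributes at most $1/\nu$ in expectation. The sum over $\nu>n/L$ is at most $1+\ln L$.

*Case $D<j\le D+t$.* Let $\pi_i$ be the unexamined fraction of level $i$. Given the past, the step contributes at most

$$\frac1\nu\sum_{D<i\le\min\{D+t,L\}}\pi_i\le\frac tn+\frac1\nu\sum_{i=1}^L\Big|\pi_i-\frac\nu n\Big|.$$

Each $\pi_i$ has mean $\nu/n$. It is an average of at least $Q$ pairwise non-positively correlated indicators, so its variance is at most $1/Q$. The last sum therefore has expectation at most $L/\sqrt Q\le1/L$. As $\nu>n/L$, the step contributes at most $(t+1)/n$ in expectation. The total for this case is at most $t+1$.

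*Case $j>D+t$.* By Lemma 3.4, we have $\delta_j\le2^{-t}\le1/L$ just before the acceptance. So level $j$ gains at most $1/L+\lambda^{-j}$ in this way over the whole run. All levels together gain at most $2$.

The four contributions add up to at most $5+\ln L+t\le6+2\log_2L$. $\square$

The system has rank at most $2\lambda^L$ and at most $2\lambda^{2L}$ elements. Given a large $\rho$, take $L=\lfloor\log_\lambda(\rho/2)\rfloor$, so that $|\mathcal N|\le\rho^2$. Against $\mathrm{PRO}$, every algorithm then loses a factor of at least

$$\frac L{12}\ \text{ in fixed order},\qquad\frac{L}{24+8\log_2L}\ \text{ in random order}.$$

Since $\lambda$ depends only on $k$, this completes the proof of the theorem.

For $1<k\le2$ we may take $h=\lceil2/(k-1)\rceil$. As $\log_2\lambda=12h+36$, the fixed-order bound is $\Omega((k-1)\log\rho)$. It is unbounded even if $k$ tends to $1$, provided that $(k-1)\log\rho\to\infty$.

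## 4 Contention Resolution + Prophet + Secretary

**Definition.** Let $x$ lie in the convex hull of the indicator vectors of $\mathcal I$. A *$c$-balanced contention resolution scheme* selects an independent $S\subseteq R$ with $\Pr[u\in S]\ge c\,x_u$ for all $u$ [16]. We do not require the scheme to be monotone or efficient. The *correlation gap* of $k$-systems is the supremum of $\mathrm{OPT}/\mathrm{PRO}$ over instances with linear $f$.

**Proposition 6.** Fix $k>1$ and consider $k$-systems of rank at most $\rho$.

1. In chosen order there is always a $\frac{1-e^{-k}}k$-balanced scheme. For integer $k$ this is optimal even offline, and the correlation gap is exactly $k/(1-e^{-k})$.
2. The best balance that can be guaranteed is $\Theta(\log\log\rho/\log\rho)$ in random order and $\Theta(1/\log\rho)$ in fixed order.
3. Suppose that the elements have arbitrary independent non-negative values with finite means, and the objective is their sum. The best factor against the prophet is at most $k/(1-e^{-k})$ in chosen order, $\Theta(\log\rho/\log\log\rho)$ in random order, and $\Theta(\log\rho)$ in fixed order.
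4. Every algorithm for the secretary problem (unknown weights, random order) loses a factor $\Omega(\log\rho/\log\log\rho)$ on some such system.

*Proof.* The reductions are standard [4, 5, 11, 16].

For parts 1 and 2, fix $x$ and an order model, and let $\beta$ be the ratio proved above for linear $f$. There are finitely many deterministic rules, so the attainable vectors $(\Pr[u\in S])_u$ form a polytope. If none of them dominates $x/\beta$, separation gives weights $w\ge0$ for which every rule earns less than $\langle w,x\rangle/\beta$. But $\langle w,x\rangle=\mathrm{OPT}$ for these weights, a contradiction.

Conversely, take one of our hard instances, and let $x^*\le x$ be the marginals of the prophet's set. Thin the active elements independently to the probabilities $x^*$ and run a $c$-balanced scheme for $x^*$. This earns at least $c\cdot\mathrm{PRO}$, so Propositions 4 and 5 bound $c$. The offline bound follows directly from Proposition 2, whose $x$ lies in the convex hull. Propositions 1 and 2 together give the correlation gap.

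For part 3, let $x_u$ be the probability that the prophet takes $u$. Call $u$ active when its value lies in its top $x_u$-quantile, breaking ties at random. Let $w_u$ be its mean value conditioned on being active. The prophet earns at most $\langle w,x\rangle=\mathrm{OPT}$, while a rule that looks only at activities earns $\mathbb E[w(S)]$. So the upper bounds carry over. The instance of Section 3 is a special case, with value $0$ for inactive elements.

For part 4, run the secretary algorithm on those same random values and drop any accepted elements of value $0$. Lemma 3.3 and Proposition 5 then apply. $\square$
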